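# All-to-all circuits of partial swaps reach the leading-order Page curve in linear size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The qudit entropy power inequality of Audenaert, Datta and Ozols describes one partial swap. Up to phases, the partial swaps and their inverses are exactly the two-qudit gates with $U(d)$ symmetry. We determine the extensive entanglement that many of them produce. Apply Haar-random $U(d)$-symmetric gates to uniformly random pairs of $n$ qudits. For every $d$ and $\varepsilon>0$ there is a constant $t$ such that, for $n\ge t$ and after at least $tn$ gates, every set of $m$ qudits has mean von Neumann entropy
$$\min\{m,n-m\}\,\eta\pm\varepsilon n .$$
This holds for every pure initial state, with $\eta$ the entropy density fixed by its conserved charges. The same is true for Haar-random number-conserving gates and, on average over sets, for any one fixed partial swap other than the identity and the swap. The proof uses a conditional entropy power inequality for identical inputs as an $H$-theorem, together with a central limit theorem for the partial swap. As applications, we obtain covariant entanglement-assisted codes that attain the rates of the father protocol with vanishing error per qudit, and we show that a single such gate polarizes every finite-dimensional source with quantum side information.

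## 1 Introduction

Shannon's entropy power inequality (EPI) is, among other things, an $H$-theorem. Adding two independent copies of a random variable and rescaling raises the entropy, unless the variable is Gaussian. This mechanism underlies the entropic central limit theorem [Bar86] and the approach to equilibrium in Kac's model of random pair collisions [Kac56]. We develop a counterpart in which the growing quantity is entanglement.

#### The qudit EPI

Audenaert, Datta and Ozols [ADO16] took as their qudit beamsplitter the *partial swap*
$$U_a=\sqrt a\,I+i\sqrt{1-a}\,S,\qquad 0\le a\le1,$$
where $S$ exchanges two qudits. They proved that $\rho\boxplus_a\sigma=\operatorname{Tr}_2U_a(\rho\otimes\sigma)U_a^\dagger$ satisfies
$$H(\rho\boxplus_a\sigma)\ge aH(\rho)+(1-a)H(\sigma).$$
Carlen, Lieb and Loss [CLL16] found the equality cases, and Ozols [Ozo15] extended the addition rule to three states. A conditional version was asked for in [ADO16], and one with measured memories was given in [JLJ17].

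Since $\rho\boxplus_a\rho=\rho$, the inequality says nothing about identical inputs. This changes when the inputs have memories. Apply $U_a$ to the qudits of two copies of $\rho_{AE}$, and call the outputs $C$ and $D$. Symmetry and strong subadditivity give
$$H(C|E_1E_2)-H(A|E)=\tfrac12 I(C:D|E_1E_2)\ge0. \tag{1.1}$$
The inequality is elementary. Our subject is what happens when it is iterated.

#### Entanglement in random circuits

A random pure state of $n$ qudits has entropy close to $\min\{m,n-m\}\log d$ on $m$ of them [Pag93]. This is the *Page curve*. Random circuits without symmetry approach it quickly, and this is proved by computing second moments [ODP07, HL09, BF15].

With conservation laws, Page curves have been computed for random states in symmetry sectors [BD19, MLHY22, CHK25] and compared numerically with circuits [WR26]. Proving that a circuit reaches them is harder, for three reasons.

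- Rényi entropies, which second moments control, can be dominated by rare configurations and grow more slowly than the von Neumann entropy [RPK19].
- Symmetric circuits form unitary designs slowly [LZL+23, Yad26].
- For $d\ge3$, two-qudit gates with $U(d)$ symmetry do not form a 2-design for the symmetric unitaries at any depth [MLH21].

We prove that a linear number of gates on random pairs nevertheless produces the Page curve to leading order, from every pure initial state. We know of no earlier result of this kind in the presence of a continuous symmetry.

The proof computes no moments. By an identity like (1.1), the conditional mutual information created by the gates drives the growth of entanglement. Entanglement is bounded, so this source must become small. A central limit theorem then shows that it can be small only on the Page curve. The use of collision trees goes back to work on Kac's model [McK66]; see [CCL19] for a quantum Kac model, which concerns the averaged state. Studying the slope of the entropy of a random subset is the EXIT-function method of coding theory [KKM+17].

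## 2 Preliminaries

All systems are finite-dimensional, $d\ge2$ is fixed, and logarithms are natural. A bar denotes complex conjugation in the standard basis.

We use strong subadditivity, its equivalent form $H(A|B)+H(A|C)\ge0$, concavity of the conditional entropy, and $|H(A|B)|\le H(A)$. We also use two further results.

- *Continuity* [AF04]. $H(A|B)$ is uniformly continuous in trace norm, with a modulus that depends only on $\dim A$.
- *The de Finetti theorem* [Stø69, HM76]. Take permutation-invariant states of $N\to\infty$ systems of fixed dimension. Along a subsequence, there is a probability measure $\mu$ on one-system states such that every $\ell$-system marginal converges to $\int\theta^{\otimes\ell}\,d\mu(\theta)$.

**Definition 1 (Random circuit).** Let $\nu$ be a probability measure on two-qudit unitaries. One step of the circuit chooses a uniformly random ordered pair of distinct qudits among $A_1,\dots,A_n$ and applies to it a gate drawn from $\nu$. All choices are independent. We write $\Psi_s$ for the state obtained from $\Psi$ after $s$ steps, and $A_X$ for the qudits in a set $X$.

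Entropies are always evaluated for a given circuit and a given $X$, and averaged afterwards.

**Definition 2.** A *proper* partial swap is $U_a$ or $U_a^\dagger$ with $0<a<1$, up to a phase. The measure $\nu$ is *admissible* if its support contains a proper partial swap. A qudit state $\tau$ is *stationary* if $\tau\otimes\tau$ commutes with every gate in the support of $\nu$.

For a group $G\subseteq U(d)$, a gate is *$G$-symmetric* if it commutes with $g\otimes g$ for all $g\in G$. Partial swaps are $G$-symmetric for every $G$. Hence the Haar measure on the $G$-symmetric gates is always admissible.

## 3 Main results

Let $G$ be either $U(d)$ or its subgroup of diagonal matrices. In the second case the gates conserve the number of qudits in each level; for $d=2$ this is the usual $U(1)$ symmetry. Decompose
$$(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda, \tag{3.1}$$
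where $\mathcal Q_\lambda$ is the irreducible representation of $G$ with highest weight $\lambda=(\lambda_1,\dots,\lambda_d)$. Thus $\lambda$ is a Young diagram in the first case and a list of occupation numbers in the second. With $\Pi_\lambda$ the projector onto the summand $\lambda$, the *entropy density* of a pure state is
$$\eta(\Psi)=\sum_\lambda\|\Pi_\lambda\Psi\|^2\,H(\lambda/n).$$

**Theorem 3.** *Consider either of the following settings.*

*(a) $G$ is $U(d)$ or its diagonal subgroup, $\nu$ is the Haar measure on the $G$-symmetric gates, and $X$ is any fixed set of $m$ qudits.*

*(b) $G=U(d)$, $\nu$ is any admissible measure on the $G$-symmetric gates, and $X$ is a uniformly random set of $m$ qudits.*

*For every $\varepsilon>0$ there is $t=t(\varepsilon,d,\nu)$ such that, for all $n\ge t$, all $s\ge tn$, all $m$ and all pure states $\Psi$ of $n$ qudits,*
$$\big|\,\mathbb E\,H(A_X)_{\Psi_s}-\min\{m,n-m\}\,\eta(\Psi)\,\big|\le\varepsilon n .$$

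Setting (b) includes circuits made of one fixed gate, such as the square root of the swap. The linear number of gates cannot be reduced. Start from $|0\rangle^{\otimes n/2}|1\rangle^{\otimes n/2}$. After $tn$ gates, a fraction of about $e^{-2t}$ of the qudits is still untouched and pure.

Theorem 3 follows from a more general result, which allows the qudits to be entangled with two side systems $E$ and $F$, as in the Hayden–Preskill problem [HP07]. Let $\pi_s$ be the state of a uniformly random ordered pair of distinct qudits after $s$ steps, averaged over the pair and the circuit. Equilibrium of this one averaged state implies the whole Page curve.

**Theorem 4.** *Let $\nu$ be admissible, let $\tau$ be stationary, and let $s_n/n\to\infty$. Take a sequence of pure initial states on $A_1\cdots A_nEF$ such that:*

*(H1) $\pi_s\to\tau\otimes\tau$, uniformly for $s_n/2\le s\le s_n$.*

*(H2) $\log\dim E$ and $\log\dim F$ are $O(n)$. The observables $-\frac1n\log\rho_E$ and $-\frac1n\log\rho_F$, measured in the marginals $\rho_E$ and $\rho_F$, converge in probability to constants $h_E$ and $h_F$.*

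*Put*
$$\varphi(p)=\min\{h_E+pH(\tau),\;h_F+(1-p)H(\tau)\}.$$
*Then, for a uniformly random set $X$ of $m$ qudits,*
$$\max_m\ \mathbb E\,\Big|\tfrac1nH(A_XE)_{\Psi_{s_n}}-\varphi(m/n)\Big|\longrightarrow0 .$$

For the first application, let $\mathcal N$ be a channel with a qudit input and let $\tau$ be a mixed qudit state. Write $I(\tau,\mathcal N)$ for the mutual information between the channel output and a reference purifying the input $\tau$.

A sender holds $n$ qudits in the state $\tau$, each purified by its own reference. The first $m$ qudits are the message. The receiver holds the references of the others. The sender applies a random circuit and sends each qudit through $\mathcal N$.

**Corollary 5.** *Fix $0<a<1$ and $0<p<I(\tau,\mathcal N)/(2H(\tau))$, and let $m=\lfloor pn\rfloor$. Let the circuit consist of $s_n$ gates $U_a$, where $s_n/n\to\infty$. There is a decoder, depending on the circuit, $\mathcal N$ and $\tau$, that outputs all $m$ message qudits with entanglement fidelity per qudit tending to $1$, on average over the qudits and the circuit.*

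The encoder depends on neither $\mathcal N$ nor $\tau$, and it commutes with $g^{\otimes n}$ for every $g\in U(d)$. As $p$ approaches its bound, the rates approach those of the father protocol [DHW04], and the net rate $(2p-1)H(\tau)$ approaches the coherent information. The error criterion is per qudit; we make no claim about the block error. Covariant erasure codes from global Haar-random symmetric unitaries were studied in [KL21].

The second application involves no randomness. Let $\psi$ be a pure state of a qudit $A$, a memory $E$ and a remainder $F$. Apply $U_a$ to the qudits of two copies. Define two new states of the same kind by regrouping:

| State | Qudit | Memory | Remainder |
|---|---|---|---|
| $\psi^-$ | $C$ | $E_1E_2$ | $DF_1F_2$ |
| $\psi^+$ | $D$ | $CE_1E_2$ | $F_1F_2$ |

Iterating gives a state $\psi^b$ for each $b\in\{-,+\}^k$. This is Arıkan's construction [Arı09] with $U_a$ as the kernel.

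**Theorem 6.** *Let $0<a<1$, and let $\psi$ have marginal $\tau$ on $A$. For every $\varepsilon>0$, the fraction of $b\in\{-,+\}^k$ with $|H(A|E)_{\psi^b}|<H(\tau)-\varepsilon$ tends to $0$ as $k\to\infty$.*

So almost every qudit ends up nearly independent of its memory or nearly purified by it. Such two-level polarization was known for maximally mixed $\tau$ and randomly chosen gates [DGMS19, GMS21]. The fixed Clifford gate studied in [GMS20] leaves intermediate levels.

## 4 A central limit theorem for the partial swap

The memory in (1.1) doubles at each iteration. In this section we replace it by a single qudit, on which the iteration closes.

### 4.1 Mirror states

For a matrix $K$ put $|K\rangle=\sum_{ij}K_{ij}|i\rangle|j\rangle$, so that
$$\langle K|x\otimes\bar y|K\rangle=\operatorname{Tr}(K^\dagger xKy^\dagger).$$
The *canonical purification* of a state $\rho$ on $Z$ is $|\sqrt\rho\rangle$ on $ZZ'$. Its marginals are $\rho$ and $\bar\rho$. For a unitary $W$, the canonical purification of $W\rho W^\dagger$ is $(W\otimes\bar W)|\sqrt\rho\rangle$.

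Consider a pure state of a qudit $A$, a memory $M$ and a remainder $R$. Its *mirror state* $\theta$ is the marginal on $AA'$ of the canonical purification of $\rho_{AR}$. Given a qudit state $\tau$, define
$$x_{ij}=|i\rangle\langle j|-\langle j|\tau|i\rangle I,\qquad \Gamma(\theta)=\sum_{i,j}\operatorname{Tr}\theta\,(x_{ij}\otimes\bar x_{ij}).$$
The functional $\Gamma$ is linear and vanishes at $\tau\otimes\bar\tau$.

**Lemma 7.** *We have $H(A|M)\le H(A|A')_\theta$ and $\|\rho_{AM}-\tau\otimes\rho_M\|_1^2\le d^2\,\Gamma(\theta)$.*

*Proof.* Both $M$ and $A'R'$ purify $\rho=\rho_{AR}$, so we may take $M=A'R'$. The first claim is then strong subadditivity.

The blocks of $\rho_{AM}-\tau\otimes\rho_M$ are the $d^2$ matrices $\operatorname{Tr}_A(x_{ij}\rho_{AM})=(\rho^{1/2}x_{ij}\rho^{1/2})^T$. By Hölder's inequality,
$$\|\rho^{1/2}x_{ij}\rho^{1/2}\|_1^2\le\|\rho^{1/4}x_{ij}\rho^{1/4}\|_2^2=\operatorname{Tr}\theta(x_{ij}\otimes\bar x_{ij}).$$
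The triangle and Cauchy–Schwarz inequalities give the second claim. ∎

The mirror state is a matrix-valued relative of the Rényi-2 parameter used in [DGMS19].

### 4.2 An addition rule for mirror states

**Definition 8.** For a state $\theta$ on $AA'$, let
$$\Phi(\theta)=\mathbb E_{U\sim\nu}\operatorname{Tr}_{A_2A_2'}\big[(U\otimes\bar U)(\theta\otimes\theta)(U\otimes\bar U)^\dagger\big],$$
where $U$ acts on $A_1A_2$ and $\bar U$ acts on $A_1'A_2'$.

**Theorem 9.** *Let $\nu$ be admissible and $\tau$ stationary. If $\theta$ has marginals $\tau$ and $\bar\tau$ and is not pure, then $\Phi^k(\theta)\to\tau\otimes\bar\tau$ as $k\to\infty$. The convergence is uniform on compact sets of such states.*

**Example (Qubit case: $d=2$).** Let $\tau=I/2$ and use the single gate $U_a$. A Bell-diagonal state is described by $t_j=\operatorname{Tr}\theta(\sigma_j\otimes\bar\sigma_j)$, where the $\sigma_j$ are the Pauli matrices. With $c=2a(1-a)$, the map $\Phi$ is
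$$t_1\mapsto(1-c)\,t_1+c\,t_2t_3$$
and its cyclic permutations. The four Bell states are fixed, and all other Bell-diagonal states flow to $t=0$.

*Proof of Theorem 9.* The gates preserve the support of $\tau\otimes\tau$, so we may assume that $\tau$ is invertible. Let $\mathcal H$ be the space of $d\times d$ matrices with inner product
$$\langle y,x\rangle=\operatorname{Tr}(\tau^{1/2}y^\dagger\tau^{1/2}x).$$
We write $*$ for adjoints with respect to it, and $\mathcal H_0$ for the orthogonal complement of $I$.

Define $T:\mathcal H\to\mathcal H$ by $\langle y,Tx\rangle=\operatorname{Tr}\theta(x\otimes\bar y)$. If $\theta=\sum_i|K_i\rangle\langle K_i|$ with all $K_i\ne0$, then
$$Tx=\sum_i\tau^{-1/2}K_i^\dagger xK_i\tau^{-1/2},\qquad T^*y=\sum_i\tau^{-1/2}K_iyK_i^\dagger\tau^{-1/2}.$$
Both maps are unital and completely positive. Hence $Q=T^*T$ has spectral radius $1$, so $0\le Q\le1$, and $QI=I$.

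We have $Q\ne1$. Otherwise all its Kraus operators $\tau^{-1/2}K_j\tau^{-1/2}K_i^\dagger$ would be multiples of $I$. Taking $j=i$ shows that $K_i$ is invertible. Then all $K_j$ are proportional, and $\theta$ is pure.

By stationarity, $V_Ux=U^\dagger(x\otimes I)U$ is an isometry from $\mathcal H$ to $\mathcal H\otimes\mathcal H$, and $V_UI=I\otimes I$. In terms of $T$, the addition rule reads
$$\Phi(T)=\mathbb E\,V_U^*(T\otimes T)V_U .$$
This map is monotone on positive operators. The operator Schwarz inequality gives $\Phi(T)^*\Phi(T)\le\Phi(T^*T)$. By induction,
$$\Phi^k(T)^*\Phi^k(T)\le Q_k:=\Phi^k(Q).$$
Each $Q_k$ is a positive contraction fixing $I$. The state $\tau\otimes\bar\tau$ corresponds to the projector onto $I$. So it suffices to show that $r_k:=\|Q_k|_{\mathcal H_0}\|$ tends to $0$.

Let $V$ be the isometry belonging to a proper partial swap in the support of $\nu$. Expanding the gate gives, for all matrices $x$ and $y$,
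$$\operatorname{Tr}_2\big[(Vx)(I\otimes y)\big]=a\operatorname{Tr}(y)\,x+(1-a)\operatorname{Tr}(xy)\,I\pm i\sqrt{a(1-a)}\,[x,y]. \tag{4.1}$$

*Some $r_k$ is less than $1$.* Let $\mathcal K_k=\ker(1-Q_k)$, which contains $I$. If $x\in\mathcal K_{k+1}$, then $V_Ux\in\mathcal K_k\otimes\mathcal K_k$ for almost every $U$, and by continuity for every $U$ in the support. So (4.1) lies in $\mathcal K_k$ for all $y$.

Taking $y=I$ gives $x\in\mathcal K_k$. It follows that $[x,y]\in\mathcal K_k$ for all $y$. The spaces $\mathcal K_k$ therefore decrease to a Lie ideal of the matrix algebra. This ideal contains $I$, and it is proper because $Q\ne1$. Since $\mathfrak{sl}_d$ is simple, it equals $\mathbb CI$. Thus $r_k<1$ for some $k$.

*The $r_k$ tend to $0$.* Let $x\in\mathcal H_0$ be a unit vector. Then $Vx$ has a nonzero component in $\mathcal H_0\otimes\mathcal H_0$. Otherwise $Vx=u\otimes I+I\otimes v$, and (4.1) would make $[x,y]$ a multiple of $I$ for every traceless $y$. Commutators are traceless, so $x$ would be central, which is impossible.

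By continuity and compactness, the mean squared norm of this component of $V_Ux$ is at least some $\kappa>0$, independent of $x$. Now $V_Ux$ is orthogonal to $I\otimes I$. On that orthogonal complement $Q_k\otimes Q_k\le r_k$, and on its invariant subspace $\mathcal H_0\otimes\mathcal H_0$ we have $Q_k\otimes Q_k\le r_k^2$. Hence
$$r_{k+1}\le(1-\kappa)r_k+\kappa r_k^2 .$$
So $r_k$ decreases to $0$. It is continuous in $\theta$, and Dini's theorem gives uniformity. ∎

## 5 Proof of Theorem 4

Throughout this section the hypotheses of Theorem 4 hold, and $h=H(\tau)$. The pairs are uniformly ordered, so we may assume that $\nu$ is invariant under $U\mapsto SUS$.

For a uniformly random $m$-set $X$, put
$$f_s(m)=\mathbb E\,H(A_XE)_{\Psi_s},\qquad\Delta_s(m)=f_s(m+1)-f_s(m).$$
The slope $\Delta_s(m)$ is the mean entropy of a random qudit outside $X$, conditioned on $M=A_XE$. It is non-increasing in $m$, and $|\Delta_s(m)|\le\log d$. For $s_n/2\le s\le s_n$, the hypotheses and concavity of the entropy give
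$$|\Delta_s(m)|\le h+o(1),\qquad f_s(0)=nh_E+o(n),\qquad f_s(n)=nh_F+o(n). \tag{5.1}$$
In particular $|h_E-h_F|\le h$. If $h>0$, the function $\varphi$ has its peak at
$$p_*=\frac12+\frac{h_F-h_E}{2h}\in[0,1].$$

A *tree of depth $k$* acts on a list of $2^k$ distinct qudits, its leaves. Its root is the first leaf. A tree of depth $0$ does nothing. A tree of depth $k$ applies trees of depth $k-1$ to the first and then the second half of the list, followed by a gate on the ordered pair of their roots. All gates are drawn independently from $\nu$.

Run the circuit for $s$ steps, choose $X$, and apply a tree of depth $k\ge1$ to a uniformly random list of leaves outside $X$. Let $C$ and $D$ be the outputs of the last gate, with $C$ the root. Define
$$J^{(k)}_s(m)=\mathbb E\,I(C:D|M)\in[0,2\log d],\qquad J_s=J_s^{(1)} .$$

The main step is the following rigidity statement.

**Proposition 10.** *Let $h>0$ and $p'<p_*$. Let $s\in[s_n/2,s_n]$ and $m\le p'n$ depend on $n$. If $J_s^{(k)}(m)\to0$ for every $k$, then $\Delta_s(m)\to h$.*

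We first prove three lemmas and deduce Theorem 4. The proposition is proved afterwards.

**Lemma 11 ($H$-theorem).** *Let $\Sigma_s=\sum_{m=0}^nf_s(m)$ and $w_m=\frac{m(n-m)}{n(n-1)}$. Then*
$$\Sigma_{s+1}-\Sigma_s\ge\sum_{m=1}^{n-1}w_mJ_s(m-1)-2\log d .$$

*Proof.* A gate on $(A_i,A_j)$, with outputs $(C,D)$, changes $H(A_XE)$ only if exactly one of $i,j$ lies in $X$. Each of the two cases has probability $w_m$. Let $M$ consist of $E$ and the other $m-1$ qudits of $X$. The two changes add up to
$$H(CM)+H(DM)-H(A_iM)-H(A_jM)=I(C:D|M)-I(A_i:A_j|M).$$
Therefore
$$f_{s+1}(m)-f_s(m)=w_m\big[J_s(m-1)-\big(\Delta_s(m-1)-\Delta_s(m)\big)\big].$$
The slope differences are non-negative and sum to at most $2\log d$, and $w_m\le1$. ∎

The next lemma shows that control of one gate gives control of every tree.

**Lemma 12.** *Fix $k\ge1$, $0<\delta<1$ and $p'<1$, and put $L=2^k-2$. There is $c>0$ such that, for large $n$, all $s\ge n$ and all $m\le p'n$,*
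$$J_{s+L}(m)\ge c\,\big[J_s^{(k)}(m)-2^{k+2}\delta\log d\big].$$

*Proof.* Let $u=\lfloor\delta n\rfloor$ and $N=n-m$. The left side is defined by $s+L$ steps, followed by a test gate on a random pair outside $X$.

Let $\mathcal T$ be a set of $L$ of the last $u+L$ steps, and let $v$ be a list of $2^k$ leaves outside $X$. Consider the event that:

- the pairs at the steps in $\mathcal T$, followed by the test pair, are in order the $L+1$ pairs of the tree on $v$;
- the other $u$ of these steps avoid $v$.

For given $X$ these events are disjoint. Indeed, the leaves form the connected component of the test pair in the graph made of that pair and the last $u+L$ pairs. This determines $\mathcal T$, and then $v$.

On such an event, the gates in $\mathcal T$ commute with the other $u$ gates and can be moved to the end. The prescribed pairs occur with probability $[n(n-1)]^{-L}[N(N-1)]^{-1}$. Independently of them, the other $s$ steps form a circuit with the usual law. Summing over $\mathcal T$ and $v$, and using $I(C:D|M)\ge0$, we get
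$$J_{s+L}(m)\ge\binom{u+L}{L}\frac{(N-2)(N-3)\cdots(N-L-1)}{[n(n-1)]^L}\;\mathbb E\big[\mathbf 1_{\rm avoid}\,I(C:D|M)\big].$$
Here the expectation refers to the experiment defining $J_s^{(k)}(m)$, and the indicator requires its last $u$ circuit steps to avoid the leaves.

The prefactor is at least $\delta^L(1-p')^L/L!-o(1)$. Avoidance fails with probability at most $2^{k+1}\delta$. Since $I(C:D|M)\le2\log d$, the claim follows. ∎

**Lemma 13.** *For every $\varepsilon>0$ there are projectors $\Pi_X$ on $A_XE$ with*
$$\log\operatorname{rank}\Pi_X\le nh_E+mh+\varepsilon n,\qquad\mathbb E\,\langle\Psi_s|I-\Pi_X|\Psi_s\rangle\to0,$$
*uniformly in $m$ and in $s\in[s_n/2,s_n]$. The same holds with $F$ in place of $E$.*

*Proof.* Choose an invertible state $\tau'$ such that $x=-\log\tau'$ satisfies $\operatorname{Tr}\tau x\le h+\varepsilon/3$. By (H1),
$$\mathbb E\,\Big\langle\Big(\sum_{i\in X}x_i-m\operatorname{Tr}\tau x\Big)^2\Big\rangle=o(n^2).$$
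So the spectral projector for $\sum_{i\in X}x_i\le mh+2\varepsilon n/3$ has mean weight tending to $1$. Its rank is at most $e^{mh+2\varepsilon n/3}$, because $\operatorname{Tr}e^{-x}=1$. Tensor it with the spectral projector for $-\log\rho_E\le n(h_E+\varepsilon/3)$ and use (H2). ∎

We combine Lemma 13 with the standard bound, for a state $\sigma$ on a system $Z$,
$$H(\sigma)\le\log2+\log\operatorname{rank}\Pi+\operatorname{Tr}[\sigma(I-\Pi)]\,\log\dim Z. \tag{5.2}$$

*Proof of Theorem 4.* Apply Lemma 13 and (5.2) to $A_XE$ and to its complement. This shows that the positive part of $\frac1nH(A_XE)-\varphi(m/n)$ tends to $0$ in mean. It remains to prove
$$f_{s_n}(m)\ge n\varphi(m/n)-o(n)\qquad\text{uniformly in }m. \tag{5.3}$$
If $h=0$ or $p_*=0$, this follows from (5.1). Otherwise fix $0<p<p'<p_*$ and put
$$r=\min\{\lfloor s_n/4\rfloor,\lfloor n^{3/2}\rfloor\}. \tag{5.4}$$
Then $r/n\to\infty$ and $r=o(n^2)$.

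We average over all $(s,m)$ with $s_n-r\le s<s_n$ and $pn\le m\le p'n$. In this range $w_{m+1}$ is bounded below by a positive constant. Also $0\le\Sigma_s=O(n^2)$ at all times. Summing Lemma 11 over $r$ consecutive times shows that, for each fixed $L$, the average of $J_{s+L}(m)$ is $O(n/r)$.

By Lemma 12 with $\delta$ arbitrarily small, the average of $J^{(k)}_s(m)$ tends to $0$ for every $k$. So does the average of $\sum_k2^{-k}J_s^{(k)}(m)$. For each $n$, choose $(s,m)$ at which this sum is at most its average. Proposition 10 gives $\Delta_s(m)\to h$.

Since slopes decrease,
$$f_s(m)\ge f_s(0)+m\Delta_s(m)=n\varphi(m/n)-o(n).$$
By the slope bound in (5.1), for every $m'$,
$$f_s(m')\ge n\varphi(m'/n)-2(p_*-p)hn-o(n).$$
Lemma 11 also gives $\Sigma_{s_n}\ge\Sigma_s-2r\log d$. Letting $p\uparrow p_*$, we conclude that
$$\sum_{m'}\big[n\varphi(m'/n)-f_{s_n}(m')\big]\le o(n^2).$$
By (5.1), the summands are uniformly at least $-o(n)$. Consecutive summands differ by at most $2\log d$. Hence they are uniformly $o(n)$, which is (5.3). ∎

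*Proof of Proposition 10.* It suffices to prove the claim along a subsequence of any given subsequence. We may therefore assume $m/n\to p_0<p_*$.

**Step 1: a limiting mirror state.** For each circuit and each $X$, take the canonical purification of the state of $A_{X^c}F$. List its $n-m$ pairs $A_iA_i'$ in uniformly random order, and average their joint state over all random choices. The result is permutation-invariant. Pass to a subsequence on which it has a de Finetti measure $\mu$.

By (H1), $\int\theta_A^{\otimes2}d\mu=\tau^{\otimes2}$. Thus $\operatorname{Tr}\theta_Ax$ has mean $\operatorname{Tr}\tau x$ and variance $0$ for every Hermitian $x$. So $\theta_A=\tau$ on the support of $\mu$, and likewise $\theta_{A'}=\bar\tau$.

**Step 2: the support of $\mu$ contains no pure state.** Suppose that it contains a pure state $\theta_0$. The idea is that, on an event of positive probability, almost every qudit outside $X$ would be purified by $M$, and $M$ is too small for that.

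Put $\omega(\theta)=\operatorname{Tr}\theta_0\theta$ and
$$\theta^{(\ell)}=\frac{\int\omega^\ell\,\theta\,d\mu}{\int\omega^\ell\,d\mu}.$$
By Jensen's inequality, $\operatorname{Tr}\theta_0\theta^{(\ell)}\ge\|\omega\|_{L^\ell(\mu)}$, which tends to $1$. So $\theta^{(\ell)}\to\theta_0$. Given $\varepsilon>0$, fix $\ell$ with
$$-H(A|A')_{\theta^{(\ell)}}\ge h-\varepsilon .$$

In each canonical purification, measure the projector $\theta_0^{\otimes\ell}$ on the first $\ell$ pairs. Let $q$ be the probability of success, and let $\sigma$ be the conditional state of the other systems. Then $\mathbb Eq\to\int\omega^\ell d\mu>0$. Write $\mathbb E^*[\,\cdot\,]=\mathbb E[q\,\cdot\,]/\mathbb Eq$. Let $Y$ be the set of unmeasured qudits outside $X$. The measurement does not act on $A_YF$, so
$$q\,\sigma_{A_YF}\le\rho_{A_YF}. \tag{5.5}$$

We bound the entropy of $\sigma_{A_YF}$ from both sides. The chain rule and $H(A|B)\ge-H(A|C)$ give
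$$H(A_YF)_\sigma\ge H(F)_\sigma-\sum_{i\in Y}H(A_i|A_i')_\sigma .$$
The $\mathbb E^*$-average state of an unmeasured pair is the same at every position in the list, and it converges to $\theta^{(\ell)}$. By concavity, the sum, with its minus sign, has $\mathbb E^*$-mean at least $n(1-p_0)(h-\varepsilon)-o(n)$.

By (5.5) and operator monotonicity of the logarithm,
$$H(F)_\sigma\ge-\operatorname{Tr}\sigma_F\log\rho_F+\log q .$$
Here $\mathbb E^*\log q\ge-1/(e\,\mathbb Eq)$ is bounded below. Also $\mathbb E^*\sigma_F\le\rho_F/\mathbb Eq$, so the non-negative observable $-\frac1n\log\rho_F$ converges to $h_F$ in probability in this state too. Altogether,
$$\mathbb E^*H(A_YF)_\sigma\ge n\big[h_F+(1-p_0)(h-\varepsilon)\big]-o(n). \tag{5.6}$$

For the upper bound, the complement of $Y$ is a uniformly random set of $m+\ell$ qudits. Lemma 13 and the Schmidt decomposition of $\Psi_s$ give a projector on $A_YF$, depending on the realization, whose mean weight in $\rho_{A_YF}$ tends to $1$. Its logarithmic rank is at most $nh_E+(m+\ell)h+\varepsilon n$. By (5.5), its $\mathbb E^*$-mean weight in $\sigma$ also tends to $1$. Now (5.2) gives
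$$\mathbb E^*H(A_YF)_\sigma\le n\,[h_E+p_0h+\varepsilon]+o(n). \tag{5.7}$$

Since $\varepsilon$ is arbitrary, (5.6) and (5.7) imply $p_0\ge p_*$, a contradiction.

**Step 3: applying the central limit theorem.** Let $\Delta^{(k)}=\mathbb E\,H(C|M)$ for the root $C$ of a random tree of depth $k$. Thus $\Delta^{(0)}=\Delta_s(m)$.

A tree $W$ acts on the canonical purification as $W\otimes\bar W$. Hence the average mirror state of its root converges to $\int\Phi^k(\theta)\,d\mu$. Lemma 7 and linearity of $\Gamma$ give
$$\limsup_n\ \mathbb E\,\|\rho_{CM}-\tau\otimes\rho_M\|_1^2\le d^2\int\Gamma(\Phi^k(\theta))\,d\mu .$$
By Step 2, Theorem 9 and dominated convergence, the right side tends to $0$ as $k\to\infty$. Continuity of the conditional entropy yields
$$\liminf_n\Delta^{(k)}\ge h-\varepsilon_k,\qquad\varepsilon_k\to0. \tag{5.8}$$

The two outputs of the last gate have the same mean conditional entropy, since the two subtrees are exchangeable and $\nu$ is invariant under $U\mapsto SUS$. Unitarity of that gate and strong subadditivity give the analogue of (1.1):
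$$2\Delta^{(k)}=J_s^{(k)}(m)+\mathbb E\,H(CD|M)\le J_s^{(k)}(m)+2\Delta^{(k-1)} .$$
So $\Delta_s(m)\ge\Delta^{(k)}-o(1)$ for each fixed $k$. With (5.8) and (5.1), this proves $\Delta_s(m)\to h$. ∎

## 6 Proof of Theorem 3

Let $|\lambda,j\rangle$ be an orthonormal basis of $\mathcal Q_\lambda$, with $|\lambda,1\rangle$ a highest weight vector. The circuit acts only on the factors $\mathcal P_\lambda$ in (3.1).

We first treat *highest weight states* $|\lambda,1\rangle\otimes\chi$. By compactness, it suffices to obtain an error $o(n)$ along any sequence with $n\to\infty$, $s_n/n\to\infty$ and $\operatorname{diag}(\lambda/n)\to\tau$. The diagonal state $\tau$ is stationary for both groups.

### 6.1 Random sets

We apply Theorem 4 with trivial $E$ and $F$. Only (H1) needs checking. Write $\hat x=\sum_ix_i$, so that
$$\operatorname{Tr}\pi_s(x\otimes y)=n^{-2}\,\mathbb E\langle\hat x\hat y\rangle+O(1/n).$$
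The state $\Psi_s$ is a highest weight state at all times. For diagonal $x$, it is an eigenvector of $\hat x$ with eigenvalue $\sum_k\lambda_kx_{kk}$.

For $G=U(d)$ and $x=|k\rangle\langle l|$ with $k\ne l$, one of $\hat x$ and $\hat x^\dagger$ annihilates $\Psi_s$. The commutation relations then give $\|\hat x\Psi_s\|^2\le|\lambda_k-\lambda_l|\le n$. This proves (H1).

For the diagonal group, the Haar measure is invariant under a diagonal unitary on either output of a gate. Apply this to the last gate touching a given qudit. Once the qudit has been touched, the averaged state is diagonal in it. It is untouched with probability at most $e^{-2s/n}$. So the off-diagonal entries of $\pi_s$ tend to $0$, and (H1) holds again.

### 6.2 Fixed sets

Let $\nu$ be the Haar measure, so that $SU$ has the same law as $U$. Put $g_s(X)=\mathbb E\,H(A_X)_{\Psi_s}$ for a fixed set $X$.

Suppose that a gate acts on $\{i,j\}$, with exactly one of the two in $X$. Each output is equally likely to end up in $X$. By strong subadditivity, the new mean entropy is at least
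$$\tfrac12\big[g_s(X\cup\{i,j\})+g_s(X\setminus\{i,j\})\big].$$
This is one step of the voter model: choose a random ordered pair $(i,j)$ and let $j$ copy the membership of $i$. If $X_0=X,X_1,\dots$ is that Markov chain, then
$$g_s(X)\ge\mathbb E\,g_{s-r}(X_r). \tag{6.1}$$

Take $r$ as in (5.4). The size $|X_k|$ is a martingale with increments at most $1$, so $\mathbb E\big||X_r|-m\big|\le\sqrt r=o(n)$. The quantity
$$y_k=|X_k\cap X|-\tfrac mn|X_k|$$
has increments at most $1$ and drift $-y_k/(n-1)$. Hence
$$\mathbb Ey_{k+1}^2\le\Big(1-\frac2{n-1}\Big)\mathbb Ey_k^2+1,\qquad\mathbb Ey_r^2\le n^2e^{-2r/n}+n=o(n^2).$$
Thus $|X_r\cap X|$ and $|X_r\setminus X|$ are within $o(n)$, in mean, of $m^2/n$ and $m(n-m)/n$. The same is true of a uniformly random $m$-set. Both laws are invariant under permutations preserving $X$. They can therefore be coupled so that the mean symmetric difference is $o(n)$.

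Adding a qudit changes an entropy by at most $\log d$. So (6.1), with Section 6.1 applied at time $s_n-r$, gives
$$g_{s_n}(X)\ge\min\{m,n-m\}H(\tau)-o(n).$$

For the reverse bound, let $x=-\log\tau'$ with $\tau'$ an invertible diagonal state. Positivity of relative entropy gives
$$g_s(X)\le\mathbb E\sum_{i\in X}\langle x_i\rangle .$$
The gates conserve $x\otimes I+I\otimes x$, so the right side satisfies (6.1) with equality. By the same coupling, it equals $m\operatorname{Tr}\tau x+o(n)$ at time $s_n$. Let $\tau'\to\tau$, and apply the result to both $X$ and its complement.

### 6.3 Arbitrary initial states

Write $\Psi=\sum_{\lambda,j}\sqrt{c_{\lambda j}}\,|\lambda,j\rangle\otimes\chi_{\lambda j}$ with unit vectors $\chi_{\lambda j}$, and put $\Psi^{\lambda j}=|\lambda,1\rangle\otimes\chi_{\lambda j}$. The number of terms is at most
$$\sum_\lambda\dim\mathcal Q_\lambda\le(n+1)^{d^2}.$$
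Let $\Lambda$ be the channel with Kraus operators $|\lambda,1\rangle\langle\lambda,j|\otimes I$. These operators lie in the span of the $g^{\otimes n}$, $g\in G$. So $\Lambda$ commutes with the circuit, and it maps $\Psi_s$ to the mixture of the states $\Psi_s^{\lambda j}$ with weights $c_{\lambda j}$.

Decompose the $m$ qudits of $X$ as in (3.1), and embed their space in $\mathcal Q\otimes\mathcal P$, where $\mathcal Q$ and $\mathcal P$ are the direct sums of the first and second factors. The marginal on $\mathcal P$ is determined by the observables on $A_X$ that commute with all $g^{\otimes m}$. These commute with the Kraus operators, so $\Lambda$ does not change that marginal.

Since $|H(A_X)-H(\mathcal P)|\le\log\dim\mathcal Q$, the channel changes $H(A_X)$ by at most $2d^2\log(n+1)$. The entropy of a mixture exceeds the mean entropy of its terms by at most the logarithm of their number. Therefore, for every circuit and every $X$,
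$$\Big|H(A_X)_{\Psi_s}-\sum_{\lambda,j}c_{\lambda j}H(A_X)_{\Psi_s^{\lambda j}}\Big|\le3d^2\log(n+1).$$
Sections 6.1 and 6.2 apply uniformly to all $\Psi^{\lambda j}$, and $\sum_{\lambda,j} c_{\lambda j}H(\lambda/n)=\eta(\Psi)$. This proves Theorem 3. ∎

## 7 Covariant codes and polarization

*Proof of Corollary 5.* Use the purification $|\sqrt\tau\rangle$, and call the references $A_1,\dots,A_n$. The encoder $W$ commutes with $\tau^{\otimes n}$. Applying $W$ to the sender's qudits is therefore the same as applying $W^T$ to the references. Since $U_a^T=U_a$, the circuit $W^T$ is $W$ in reverse order, and it has the same law.

We are now in the setting of Theorem 4 with a product of $n$ identical states. Here $E$ consists of the channel environments and $F$ of the channel outputs. Hypothesis (H1) holds exactly, with $\bar\tau$ in place of $\tau$, and (H2) is the law of large numbers. The peak is at $p_*=I(\tau,\mathcal N)/(2H(\tau))$.

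Since $p<p_*$, Theorem 4 and monotonicity of the slopes give $\Delta_{s_n}(m-1)\to H(\tau)$. By permutation symmetry, for the message set $X$ and each $i\in X$,
$$\epsilon_i:=I(A_i:A_{X\setminus i}E)\quad\text{satisfies}\quad\mathbb E\,\epsilon_i\to0 .$$

Let $\mathcal M$ be the channel from the message to all of the receiver's systems. Let $\mathcal M_i$ be its restriction to qudit $i$, with the other message qudits in the state $\tau$. The environment of $\mathcal M_i$ is $A_{X\setminus i}E$. Squared fidelity is at least the exponential of minus the relative entropy. So Uhlmann's theorem gives a decoder for $\mathcal M_i$ with entanglement fidelity at least $e^{-\epsilon_i}$.

By the Barnum–Knill theorem [BK02], the Petz map achieves at least the square of the optimal entanglement fidelity. The Petz map of $(\mathcal M,\tau^{\otimes m})$ has adjoint
$$x\mapsto\zeta^{-1/2}\,\mathcal M\big(\sqrt{\tau^{\otimes m}}\,x\,\sqrt{\tau^{\otimes m}}\big)\,\zeta^{-1/2},\qquad\zeta=\mathcal M(\tau^{\otimes m}).$$
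On observables of qudit $i$, this is the adjoint of the Petz map of $(\mathcal M_i,\tau)$. This one decoder therefore has fidelity at least $e^{-2\epsilon_i}$ on every qudit $i$. ∎

*Proof of Theorem 6.* Every $\psi^b$ has qudit marginal $\tau$. Put $h=H(\tau)$, and let $z_k=H(A|E)_{\psi^b}$ for a string $b$ of $k$ independent fair signs. By the chain rule, $z_k$ is a martingale in $[-h,h]$.

Suppose that $|z_k|<h-\varepsilon$. By Lemma 7, the mirror state $\theta$ of $\psi^b$ has $H(\theta)\ge\varepsilon$. It therefore lies in a fixed compact set of states that are not pure.

A minus step replaces $\theta$ by $\Phi(\theta)$, with $\nu$ concentrated on $U_a$. Theorem 9, Lemma 7 and continuity give an integer $\ell$, depending only on $a$, $\tau$ and $\varepsilon$, such that $\ell$ minus steps raise the conditional entropy to at least $h-\varepsilon/2$. Hence
$$\mathbb E(z_{k+\ell}-z_k)^2\ge2^{-\ell}(\varepsilon/2)^2\,\Pr\{|z_k|<h-\varepsilon\}.$$
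A bounded martingale converges in $L^2$, so the left side tends to $0$. ∎

## 8 Summary and open questions

Under repeated partial swaps of independent copies, a qudit forgets its memory unless that memory purifies it. Combined with the entropy balance behind (1.1), this determines the leading-order entanglement of all-to-all random circuits with $U(d)$ symmetry or number conservation. It also gives covariant codes with small error per qudit, and a single polarizing gate.

### 8.1 Open questions

Our proof uses compactness and gives no explicit bound on $t(\varepsilon)$. Untouched qudits force $t$ to be at least of order $\log(1/\varepsilon)$. Is this the true order? Do $O(n\log n)$ gates reduce the error to $O(\log n)$?

The de Finetti step needs all-to-all connectivity. Inequality (6.1) has an analogue on every graph, but we do not know how to use it to obtain ballistic growth on a lattice.

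Finally, we have needed the conditional EPI only for exchangeable inputs. We do not prove the inequality for two different inputs with two quantum memories, which is part of the question raised in [ADO16].

## References

[ADO16] K. Audenaert, N. Datta, M. Ozols, Entropy power inequalities for qudits, *J. Math. Phys.* 57, 052202 (2016); arXiv:1503.04213.

[AF04] R. Alicki, M. Fannes, Continuity of quantum conditional information, *J. Phys. A* 37, L55 (2004).

[Arı09] E. Arıkan, Channel polarization, *IEEE Trans. Inf. Theory* 55, 3051 (2009).

[Bar86] A. Barron, Entropy and the central limit theorem, *Ann. Probab.* 14, 336 (1986).

[BD19] E. Bianchi, P. Donà, Typical entanglement entropy in the presence of a center, *Phys. Rev. D* 100, 105010 (2019).

[BF15] W. Brown, O. Fawzi, Decoupling with random quantum circuits, *Commun. Math. Phys.* 340, 867 (2015).

[BK02] H. Barnum, E. Knill, Reversing quantum dynamics with near-optimal quantum and classical fidelity, *J. Math. Phys.* 43, 2097 (2002).

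[CCL19] E. Carlen, M. Carvalho, M. Loss, Chaos, ergodicity and equilibria in a quantum Kac model, *Adv. Math.* 358, 106827 (2019).

[CHK25] A. Chakraborty, L. Hackl, M. Kieburg, Random matrix prediction of average entanglement entropy in non-Abelian symmetry sectors, arXiv:2512.22942.

[CLL16] E. Carlen, E. Lieb, M. Loss, On a quantum entropy power inequality of Audenaert, Datta and Ozols, arXiv:1603.07043.

[DGMS19] F. Dupuis, A. Goswami, M. Mhalla, V. Savin, Polarization of quantum channels using Clifford-based channel combining, arXiv:1904.04713.

[DHW04] I. Devetak, A. Harrow, A. Winter, A family of quantum protocols, *Phys. Rev. Lett.* 93, 230504 (2004).

[GMS20] A. Goswami, M. Mhalla, V. Savin, Multilevel polarization for quantum channels, arXiv:2006.12652.

[GMS21] A. Goswami, M. Mhalla, V. Savin, Quantum polarization of qudit channels, arXiv:2101.10194.

[HL09] A. Harrow, R. Low, Random quantum circuits are approximate 2-designs, *Commun. Math. Phys.* 291, 257 (2009).

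[HM76] R. Hudson, G. Moody, Locally normal symmetric states and an analogue of de Finetti's theorem, *Z. Wahrsch. Verw. Gebiete* 33, 343 (1976).

[HP07] P. Hayden, J. Preskill, Black holes as mirrors, *JHEP* 09, 120 (2007).

[JLJ17] K. Jeong, S. Lee, H. Jeong, Conditional quantum entropy power inequality for $d$-level quantum systems, arXiv:1706.08742.

[Kac56] M. Kac, Foundations of kinetic theory, *Proc. Third Berkeley Symp.*, vol. 3, 171 (1956).

[KKM+17] S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu, R. Urbanke, Reed–Muller codes achieve capacity on erasure channels, *IEEE Trans. Inf. Theory* 63, 4298 (2017).

[KL21] L. Kong, Z.-W. Liu, Near-optimal covariant quantum error-correcting codes from random unitaries with symmetries, arXiv:2112.01498.

[LZL+23] Z. Li, H. Zheng, J. Liu, L. Jiang, Z.-W. Liu, Designs from local random quantum circuits with SU($d$) symmetry, arXiv:2309.08155.

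[McK66] H. McKean, Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas, *Arch. Rational Mech. Anal.* 21, 343 (1966).

[MLH21] I. Marvian, H. Liu, A. Hulse, Qudit circuits with SU($d$) symmetry: locality imposes additional conservation laws, arXiv:2105.12877.

[MLHY22] S. Majidy, A. Lasek, D. Huse, N. Yunger Halpern, Non-Abelian symmetry can increase entanglement entropy, arXiv:2209.14303.

[ODP07] R. Oliveira, O. Dahlsten, M. Plenio, Generic entanglement can be generated efficiently, *Phys. Rev. Lett.* 98, 130502 (2007).

[Ozo15] M. Ozols, How to combine three quantum states, arXiv:1508.00860.

[Pag93] D. Page, Average entropy of a subsystem, *Phys. Rev. Lett.* 71, 1291 (1993).

[RPK19] T. Rakovszky, F. Pollmann, C. von Keyserlingk, Sub-ballistic growth of Rényi entropies due to diffusion, *Phys. Rev. Lett.* 122, 250602 (2019).

[Stø69] E. Størmer, Symmetric states of infinite tensor products of C*-algebras, *J. Funct. Anal.* 3, 48 (1969).

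[WR26] Y. Wu, J. Rodriguez-Nieva, Quantum state randomization constrained by non-Abelian symmetries, arXiv:2604.05043.

[Yad26] T. Yada, Optimal scaling of unitary design formation in $U(1)$-symmetric random circuits: a bottleneck slower than charge transport, arXiv:2609.39458.
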